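\documentclass[a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Eset}{\mathbb{E}}
\newcommand{\Sset}{\mathbb{S}}
\newcommand{\Vset}{\mathbb{V}}
\newcommand{\Wset}{\mathbb{W}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\bA}{\bar{\mathbf{A}}}
\newcommand{\subss}[2]{#1_{[#2]}}
\newcommand{\ninf}[1]{\|#1\|_\infty}

\begin{document}

\title{A short proof of the local design conditions for plug-and-play state estimation of linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the result of Riverso, Farina, Scattolini and Ferrari-Trecate on plug-and-play state estimation. The setting is a network of discrete-time linear subsystems whose error bounds and disturbance sets are zonotopes centered at the origin. If every local error matrix is Schur and every local gain from couplings and disturbances is below one, then the collective error matrix is Schur and the error bounds contain an invariant product set. We obtain both conclusions from one triangle inequality, which shows that an explicit local polytope shrinks at each step. No small-gain theorem and no result on the existence or approximation of invariant sets is used. The proof also bounds the convergence rate and shows that one of the two gain conditions originally imposed under disturbances can be dropped.
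\end{abstract}

\section{Introduction}
When a plant consists of many coupled subsystems, its state can be reconstructed by a Distributed State Estimator (DSE), in which each subsystem runs its own Local State Estimator (LSE). Riverso, Farina, Scattolini and Ferrari-Trecate \cite{RFSF} showed that, for linear subsystems, convergence of the DSE and prescribed error bounds can be certified by tests that each involve one subsystem and its parents. This makes Plug-and-Play (PnP) design possible. Their main result is \cite[Proposition 1]{RFSF}, and \cite[Proposition 2]{RFSF} extends it to bounded disturbances.

The proof in \cite{RFSF}, like its counterpart for predictive control \cite{RFF}, has two separate parts. Stability is derived from two lemmas on Metzler matrices, the small-gain theorem for networks \cite{DRW} applied to an expanded system, and the inclusion principle. Invariant sets are derived from outer approximations of minimal invariant sets \cite{RKKM} and estimates of their support functions. Later work offers other routes to parts of the statement. The estimator in \cite{RRF} uses local contractive sets, but needs a centralized stability test. In \cite{GSM} a small-gain theorem for nonlinear networks is proved by direct estimates on trajectories, with no construction of constrained invariant sets. Closest in spirit is \cite[Theorem 14]{HBT}, where Hernandez, Baldivieso and Trodden propose to deduce collective stability from local invariant sets. There the sets are assumed to be given, and the last step passes from invariance of their product to stability. That step needs a strict margin (see Remark~\ref{rmk:margin}).

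In this paper we prove both propositions of \cite{RFSF} with a single construction. Each subsystem divides the slack of its local test equally among finitely many linear constraints. The resulting polytope is mapped into a smaller copy of itself, whatever admissible errors the parents have. The product of the polytopes then shrinks as well, which gives invariance and stability together. Besides elementary properties of norms, we only use the fact that a matrix is Schur if and only if its powers tend to zero.

The ingredients have well-known antecedents. Sets described by tightened constraints on successive powers of a matrix come from Gilbert and Tan \cite{GT} and Kolmanovsky and Gilbert \cite{KG}; see also \cite{ST} for their use in computing tubes. Contractive sets are a classical certificate of stability \cite{Bl}. Turning a decrease over several steps into a one-step decrease is the idea of \cite{GGLW}, and a horizon after which the free response fits into the small-gain margin is also used in \cite{GSM}. Our contribution is the explicit choice of the constraints that lets one inequality replace both parts of the original proof.

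Section~\ref{sec:dse} recalls the estimator. Section~\ref{sec:dec} states the results, and Section~\ref{sec:pnp} applies them to PnP operations. An example is worked out in Section~\ref{sec:ex}, and Section~\ref{sec:concl} concludes. The proofs are collected in the Appendix.

\medskip
\textbf{Notation.} We write $a:b=\{a,\ldots,b\}$, and $\oplus$ for Minkowski addition. For a vector, $\ninf{\cdot}$ is the maximum norm. For a matrix it is the induced norm $\ninf{X}=\max_{\ninf d\le1}\ninf{Xd}$, i.e.\ the largest absolute row sum. If $X$ has full column rank, its pseudo-inverse $X^\flat$ satisfies $X^\flat X=I$. A square matrix is Schur if its spectral radius is below one. A set $\Sset$ is Robust Positively Invariant (RPI) for $x^+=Ax+v$, $v\in\Vset$, if $A\Sset\oplus\Vset\subseteq\Sset$. When $\Vset=\{0\}$, it is called positively invariant.

\section{The estimator and its error dynamics}
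\label{sec:dse}
The model is that of \cite{RFSF}. Subsystem $i\in\MM=1:M$ has a set of parents $\NN_i\subseteq\MM\setminus\{i\}$, a state $\subss xi\in\Rset^{n_i}$ and dynamics
\[
\subss xi^+=A_{ii}\subss xi+B_i\subss ui+\sum_{j\in\NN_i}A_{ij}\subss xj+D_i\subss wi,
\qquad \subss yi=C_i\subss xi,
\]
where $\subss wi\in\Wset_i$ is a disturbance. Given gains $L_{ij}$ and parameters $\delta_{ij}\in\{0,1\}$, its LSE is
\[
\subss{\tilde x}i^+=A_{ii}\subss{\tilde x}i+B_i\subss ui-L_{ii}(\subss yi-C_i\subss{\tilde x}i)
+\sum_{j\in\NN_i}\Big(A_{ij}\subss{\tilde x}j-\delta_{ij}L_{ij}(\subss yj-C_j\subss{\tilde x}j)\Big).
\]
Set $\bar A_{ii}=A_{ii}+L_{ii}C_i$, $\bar A_{ij}=A_{ij}+\delta_{ij}L_{ij}C_j$ for $j\in\NN_i$, and $\bar A_{ij}=0$ for all other $j$. The error $\subss ei=\subss xi-\subss{\tilde x}i$ obeys
\begin{equation}
\label{eq:err}
\subss ei^+=\bar A_{ii}\subss ei+\sum_{j\in\NN_i}\bar A_{ij}\subss ej+D_i\subss wi.
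\end{equation}
With $\bA=(\bar A_{ij})$ and $\mbf D=\mathrm{diag}(D_1,\ldots,D_M)$, the stacked errors satisfy
\begin{equation}
\label{eq:coll}
\mbf e^+=\bA\mbf e+\mbf D\mbf w,\qquad \mbf w\in\Wset=\prod_{i\in\MM}\Wset_i.
\end{equation}

The errors should converge to zero when there is no disturbance and, for suitable initial conditions, stay in prescribed sets $\Eset_i$. Error and disturbance sets are zonotopes, given as
\[
\Eset_i=\{e:\HH_ie\le\mbf 1\}=\{\Xi_id:\ninf d\le1\},\qquad
\Wset_i=\{\Delta_id:\ninf d\le1\},
\]
where $\HH_i$ has full column rank and $\mbf 1$ is a vector of ones. Because $\Eset_i=-\Eset_i$, the set $\Eset_i$ is the closed unit ball of the norm
\[
|e|_i=\ninf{\HH_ie}.
\]

\section{Local conditions for LSE design}
\label{sec:dec}
As long as the error of each parent $j$ lies in $\Eset_j$, equation \eqref{eq:err} is an instance of
\begin{equation}
\label{eq:loc}
\subss ei^+=\bar A_{ii}\subss ei+\subss vi,\qquad
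\subss vi\in\Vset_i=\Big(\bigoplus_{j\in\NN_i}\bar A_{ij}\Eset_j\Big)\oplus D_i\Wset_i.
\end{equation}
Here $\Vset_i=\{\Psi_id:\ninf d\le1\}$, where $\Psi_i$ is formed by placing side by side the matrices $\bar A_{ij}\Xi_j$, $j\in\NN_i$, and $D_i\Delta_i$. The two local gains introduced in \cite{RFSF} are
\[
\beta_i=\sum_{j\in\NN_i}\sum_{k=0}^\infty\ninf{\HH_i\bar A_{ii}^k\bar A_{ij}\HH_j^\flat},
\qquad
\gamma_i=\sum_{k=0}^\infty\ninf{\HH_i\bar A_{ii}^k\Psi_i}.
\]
The following statement covers the nominal and the disturbed case at once.

\begin{prop}
\label{prop:main}
Assume that $\bar A_{ii}$ is Schur and $\gamma_i<1$ for all $i\in\MM$. Then there are polytopes $\Sset_i\subseteq\Eset_i$, with the origin in their interior, and scalars $\lambda_i\in[0,1)$ such that
\begin{equation}
\label{eq:contr}
\bar A_{ii}\Sset_i\oplus\Vset_i\subseteq\lambda_i\Sset_i\subseteq\Sset_i,\qquad i\in\MM.
\end{equation}
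Moreover, $\Sset=\prod_{i\in\MM}\Sset_i$ is RPI for \eqref{eq:coll}, and $\bA$ is Schur, with spectral radius at most $\max_i\lambda_i$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The results of \cite{RFSF} are special cases.

\begin{prop}[{\cite[Propositions 1 and 2]{RFSF}}]
\label{prop:orig}
Assume that $\bar A_{ii}$ is Schur and $\beta_i<1$ for all $i\in\MM$.
\begin{enumerate}[(I)]
\item The matrix $\bA$ is Schur.
\item If $\Wset=\{0\}$, there are nonempty RPI sets $\Sset_i\subseteq\Eset_i$ for \eqref{eq:loc} whose product is positively invariant for \eqref{eq:coll}.
\item For general $\Wset$, if also $\gamma_i<1$ for all $i\in\MM$, there are nonempty RPI sets $\Sset_i\subseteq\Eset_i$ for \eqref{eq:loc} whose product is RPI for \eqref{eq:coll}.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:orig}.
\end{proof}

Comparing the two statements shows that the condition on $\beta_i$ can be omitted whenever the condition on $\gamma_i$ is imposed. The nonempty interior in Proposition~\ref{prop:main} also matters in practice, since the unknown initial error has to lie in $\Sset_i$. The minimal RPI set need not have this property: it is $\{0\}$ for an undisturbed subsystem without parents.

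\begin{rmk}
\label{rmk:margin}
Invariance of the product does not by itself give convergence. Take two undisturbed scalar subsystems with $\bar A_{11}=\bar A_{22}=0$, $\bar A_{12}=\bar A_{21}=1$ and $\Eset_i=[-1,1]$. The sets $\Sset_i=\Eset_i$ are RPI for \eqref{eq:loc} and their product is invariant, but $\bA$ has eigenvalues $\pm1$. Here $\gamma_i=1$, so the hypothesis $\gamma_i<1$ cannot be relaxed to $\gamma_i\le1$. \hfill$\square$
\end{rmk}

\subsection{Explicit computation of the invariant sets}
By the definition of the induced norm, the largest effects of an admissible error and of an admissible input after $k$ steps are
\begin{equation}
\label{eq:ag}
a_{i,k}=\max_{e\in\Eset_i}|\bar A_{ii}^ke|_i=\ninf{\HH_i\bar A_{ii}^k\Xi_i},
\qquad
g_{i,k}=\max_{v\in\Vset_i}|\bar A_{ii}^kv|_i=\ninf{\HH_i\bar A_{ii}^k\Psi_i}.
\end{equation}
In particular, $\gamma_i=\sum_{k\ge0}g_{i,k}$. The proof of Proposition~\ref{prop:main} uses its hypotheses only to find, for each $i$, an integer $N\ge1$ such that
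\begin{equation}
\label{eq:test}
\theta_i(N)=a_{i,N}+\sum_{k=0}^{N-1}g_{i,k}<1.
\end{equation}
Nothing is lost by using this finite sum as the local test.

\begin{prop}
\label{prop:finite}
For each $i\in\MM$, inequality \eqref{eq:test} holds for some $N\ge1$ if and only if $\bar A_{ii}$ is Schur and $\gamma_i<1$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

Once subsystem $i$ has found such an $N$, formulas \eqref{eq:r} and \eqref{eq:S} below give $\Sset_i$, with $\lambda_i=1-(1-\theta_i(N))/N$. The computation involves matrix products and row sums, and no optimization. Different subsystems may use different values of $N$. We make no claim that $\Sset_i$ is minimal or maximal, or that $\lambda_i$ is the best possible rate.

\section{Plug-and-play operations}
\label{sec:pnp}
The offline PnP rules of \cite{RFSF} can be read from \eqref{eq:contr}, which involves the sets $\Eset_j$ of the parents but not their sets $\Sset_j$. Suppose that all subsystems pass the test \eqref{eq:test}, and that adding or removing a subsystem only creates or deletes the couplings that involve it.

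If a subsystem is added, the existing sets $\Vset_i$ change only for its children. It is therefore enough that the new subsystem and its children pass the test and compute their polytopes. If a subsystem $j$ is removed, no set $\Vset_i$ grows, because $0\in\Eset_j$. Hence \eqref{eq:contr} remains true with the same $\Sset_i$ and $\lambda_i$. In both cases the conclusions of Proposition~\ref{prop:main} hold for the new network.

\section{Example}
\label{sec:ex}
Consider a ring of $M\ge3$ undisturbed subsystems, with indices taken modulo $M$ and
\[
\bar A_{ii}=\begin{bmatrix}0&2\\0&0\end{bmatrix},\quad
\bar A_{i,i+1}=\begin{bmatrix}1/4&0\\0&0\end{bmatrix},\quad
\bar A_{i,i-1}=\begin{bmatrix}0&0\\1/4&0\end{bmatrix},\quad
\HH_i=\begin{bmatrix}I\\-I\end{bmatrix}.
\]
Then $\Eset_i=[-1,1]^2$ and $\Vset_i=[-\frac14,\frac14]^2$. The set $\Eset_i$ itself is not invariant, even without coupling. Moreover $\beta_i=\frac14+\frac14+\frac12=1$, so Proposition~\ref{prop:orig} does not apply.

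On the other hand, $g_{i,0}=\frac14$, $g_{i,1}=\frac12$ and $a_{i,2}=0$, so $\theta_i(2)=\gamma_i=\frac34$. Formulas \eqref{eq:r} and \eqref{eq:S} give $\epsilon=\frac18$, $(r_0,r_1,r_2)=(1,\frac58,0)$ and
\[
\Sset_i=[-1,1]\times[-\tfrac5{16},\tfrac5{16}],\qquad
\bar A_{ii}\Sset_i\oplus\Vset_i=[-\tfrac78,\tfrac78]\times[-\tfrac14,\tfrac14]\subseteq\tfrac78\Sset_i.
\]
Thus the spectral radius of $\bA$ is at most $\frac78$, whatever the length of the ring.

\section{Conclusions}
\label{sec:concl}
For the linear DSE of \cite{RFSF}, Schur local error matrices and gains $\gamma_i<1$ yield explicit contractive polytopes. Nominal convergence, and constraint satisfaction for initial errors in these polytopes, both follow by taking their product. The estimator gains have been regarded as given throughout. Their synthesis can be carried out as in \cite{RFSF}, with the finite test \eqref{eq:test} in place of the constraints on the two infinite series.

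\section{Appendix}
\subsection{Proof of Proposition \ref{prop:main}}
\label{app:main}

\subsubsection{One subsystem}
Fix $i$ and write $A$, $|\cdot|$, $a_k$, $g_k$ for $\bar A_{ii}$, $|\cdot|_i$, $a_{i,k}$, $g_{i,k}$; see \eqref{eq:ag}. Since $A$ is Schur, $a_k\to0$. Since $\sum_kg_k=\gamma_i<1$, we can therefore choose $N\ge1$ with $\theta=a_N+\sum_{k=0}^{N-1}g_k<1$. Define
\begin{equation}
\label{eq:r}
\epsilon=\frac{1-\theta}{N},\qquad r_0=1,\qquad r_{k+1}=r_k-g_k-\epsilon,\quad k\in0:N-1.
\end{equation}
Summing the recursion gives $r_N=a_N$, so $1=r_0>r_1>\dots>r_N=a_N\ge0$. Let
\begin{equation}
\label{eq:S}
\Sset_i=\{e\in\Rset^{n_i}:\ |A^ke|\le r_k\ \text{ for all }k\in0:N-1\}.
\end{equation}
The constraint for $k=0$ says that $\Sset_i\subseteq\Eset_i$. All the bounds in \eqref{eq:S} are positive, so $\Sset_i$ is a polytope with the origin in its interior.

Let $e\in\Sset_i$ and $v\in\Vset_i$. The inequality $|A^ke|\le r_k$ holds for $k=N$ too, because $e\in\Eset_i$ and $r_N=a_N$. Hence, for every $k\in0:N-1$,
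\[
|A^k(Ae+v)|\ \le\ |A^{k+1}e|+|A^kv|\ \le\ r_{k+1}+g_k\ =\ r_k-\epsilon\ \le\ (1-\epsilon)r_k.
\]
This is \eqref{eq:contr} with $\lambda_i=1-\epsilon\in[0,1)$.

\subsubsection{The network}
Let $\lambda=\max_i\lambda_i<1$, $\mbf e\in\Sset$ and $\mbf w\in\Wset$. Since $\Sset_j\subseteq\Eset_j$ for all $j$, the $i$-th block of $\bA\mbf e+\mbf D\mbf w$ lies in $\bar A_{ii}\Sset_i\oplus\Vset_i\subseteq\lambda\Sset_i$. Therefore
\[
\bA\Sset\oplus\mbf D\Wset\subseteq\lambda\Sset\subseteq\Sset,
\]
and $\Sset$ is RPI. Taking $\mbf w=0$ and iterating gives $\bA^t\Sset\subseteq\lambda^t\Sset$ for all $t\ge1$. As $\Sset$ is a bounded neighborhood of the origin, $\ninf{\bA^t}\le c\lambda^t$ for some constant $c$. Thus every eigenvalue of $\bA$ has modulus at most $\lambda$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:orig}}
\label{app:orig}
Point (III) is contained in Proposition~\ref{prop:main}. For (I) and (II) we may take $\Wset=\{0\}$, since $\bA$ and $\beta_i$ do not depend on $\Wset$. Every $v\in\Vset_i$ then has the form
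\[
v=\sum_{j\in\NN_i}\bar A_{ij}\subss ej=\sum_{j\in\NN_i}\bar A_{ij}\HH_j^\flat(\HH_j\subss ej),
\qquad \ninf{\HH_j\subss ej}\le1.
\]
Hence $g_{i,k}\le\sum_{j\in\NN_i}\ninf{\HH_i\bar A_{ii}^k\bar A_{ij}\HH_j^\flat}$. Summing over $k$ gives $\gamma_i\le\beta_i<1$, and Proposition~\ref{prop:main} applies. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:finite}}
\label{app:finite}
This result is not needed for Propositions~\ref{prop:main} and~\ref{prop:orig}. The ``if'' part was shown at the start of Appendix~\ref{app:main}, whose notation we keep. Conversely, assume \eqref{eq:test}. Then $a_N<1$ and $|A^Ne|\le a_N|e|$ for all $e$, so $A$ is Schur and $g_{k+N}\le a_Ng_k$ for all $k$. It follows that
\[
\gamma_i\le\frac{1}{1-a_N}\sum_{k=0}^{N-1}g_k<1,
\]
where the last inequality is \eqref{eq:test} again. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{RFSF} S.~Riverso, M.~Farina, R.~Scattolini and G.~Ferrari-Trecate, ``Plug-and-play distributed state estimation for linear systems,'' arXiv:1309.2002, 2013.

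\bibitem{RFF} S.~Riverso, M.~Farina and G.~Ferrari-Trecate, ``Plug-and-play decentralized model predictive control,'' arXiv:1302.0226, 2013.

\bibitem{DRW} S.~Dashkovskiy, B.~S. R\"uffer and F.~R. Wirth, ``An ISS small gain theorem for general networks,'' \emph{Mathematics of Control, Signals, and Systems}, vol.~19, pp.~93--122, 2007.

\bibitem{RKKM} S.~V. Rakovi\'c, E.~C. Kerrigan, K.~I. Kouramas and D.~Q. Mayne, ``Invariant approximations of the minimal robust positively invariant set,'' \emph{IEEE Transactions on Automatic Control}, vol.~50, pp.~406--410, 2005.

\bibitem{RRF} S.~Riverso, D.~Rubini and G.~Ferrari-Trecate, ``Distributed bounded-error state estimation for partitioned systems based on practical robust positive invariance,'' arXiv:1311.4306, 2013.

\bibitem{GSM} C.~Gatke, J.~D. Schiller and M.~A. M\"uller, ``Small-gain analysis of exponential incremental input/output-to-state stability for large-scale distributed systems,'' arXiv:2604.07081, 2026.

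\bibitem{HBT} B.~Hernandez, P.~Baldivieso and P.~Trodden, ``Distributed MPC: Guaranteeing global stability from locally designed tubes,'' in \emph{Proc. 20th IFAC World Congress}, 2017, pp.~11829--11834. We refer to the version arXiv:1611.00586.

\bibitem{GT} E.~G. Gilbert and K.~T. Tan, ``Linear systems with state and control constraints: the theory and application of maximal output admissible sets,'' \emph{IEEE Transactions on Automatic Control}, vol.~36, pp.~1008--1020, 1991.

\bibitem{KG} I.~Kolmanovsky and E.~G. Gilbert, ``Theory and computation of disturbance invariant sets for discrete-time linear systems,'' \emph{Mathematical Problems in Engineering}, vol.~4, pp.~317--367, 1998.

\bibitem{ST} M.~Schulze Darup and D.~Teichrib, ``Efficient computation of RPI sets for tube-based robust MPC,'' in \emph{Proc. 18th European Control Conference}, 2019.

\bibitem{Bl} F.~Blanchini, ``Ultimate boundedness control for uncertain discrete-time systems via set-induced Lyapunov functions,'' \emph{IEEE Transactions on Automatic Control}, vol.~39, pp.~428--433, 1994.

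\bibitem{GGLW} R.~Geiselhart, R.~H. Gielen, M.~Lazar and F.~R. Wirth, ``An alternative converse Lyapunov theorem for discrete-time systems,'' \emph{Systems \& Control Letters}, vol.~70, pp.~49--59, 2014.
\end{thebibliography}

\end{document}
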